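\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\pair[2]{\langle#1,#2\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Classical and black noises in limits of random semigroups]
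{Classical and black noises \\ in limits of random semigroups \\ on uniformly smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the Law of Large Numbers fails for compositions of i.i.d.\ random contraction semigroups, they may still converge in law to a flow, that is, to a stochastically continuous family of random contractions with stationary independent increments.
We prove that on a separable $2$-smooth or $2$-convex Banach space every such flow is classical: its randomness is generated by L\'evy processes.
This extends Tsirelson's theorem on unitary Brownian motions to contractions of $L_r$ and of the Schatten classes $\mathcal{T}_r$ for $1<r<\infty$.
The exponent $2$ is sharp.
We construct a norm on $\ell_2$, arbitrarily close to the Hilbert norm and $p$-smooth for every $p<2$, and two contraction semigroups whose random compositions converge in law along a subsequence to a black noise.
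\end{abstract}

\maketitle

\section{Introduction}

Let $e^{-L_1t},e^{-L_2t},\ldots$ be i.i.d.\ random semigroups on a Banach space.
The Law of Large Numbers (LLN) says that the composition of the $n$ operators $e^{-L_it/n}$ is asymptotically non-random; see \cite{OSS19}, and \cite{Skorokhod} for other limit theorems.
Dzhenzher and Sakbaev \cite{DS25,DS26} obtained the strong LLN on uniformly smooth spaces, for uniformly bounded random perturbations of a fixed generator.
They asked for limit theorems beyond the LLN, and for the sharp restrictions on the space.
For integrable bounded generators, Komagorov \cite{Komagorov} showed that the LLN needs no restriction.
Neither does Kurtz's random Trotter formula \cite{Kurtz}, which assumes that the averaged operator determines a generator.

Without such assumptions the limit may be random: take rotations of the plane with Cauchy distributed velocities.
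In that example the randomness of the limit comes from a L\'evy process.
The same holds for processes with stationary independent increments in Lie groups \cite{Hunt}, and for Brownian motions in groups of diffeomorphisms \cite{Baxendale}.
Tsirelson \cite{Ts98} proved it for strongly continuous Brownian motions in the unitary group of a Hilbert space.
This theorem, with its treatment in \cite[\S8]{Ts04}, is the closest earlier result.
Its proof uses continuous quantum measurements, and so depends on the Hilbert structure.
On the other hand, Tsirelson and Vershik \cite{TV} discovered \emph{black noises}, which contain no non-trivial L\'evy process.
Further examples come from coalescing flows \cite{Ts04,LJR}.

We show that the power of smoothness of the space decides whether flows of contractions are forced to be classical.
They are for $2$-smooth spaces, and they are not for $p$-smooth spaces with $p<2$.

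The definitions and the main results (Theorems~\ref{t:classical} and~\ref{t:black}) are in~\S\ref{s:basic}.
The two theorems are proved in~\S\ref{s:classical} and~\S\ref{s:black}.
Their limitations are discussed in~\S\ref{s:concl}.

\section{Basic notions and results}\label{s:basic}

All Banach spaces are separable and real; a complex space is regarded as a real one.
Let $1<p\leq2\leq q<\infty$.
A space $\Xcal$ is \textbf{\emph{$p$-smooth}}, respectively \textbf{\emph{$q$-convex}}, with constant $K$ if for all $u,v\in\Xcal$
\[
 \frac{\norm{u+v}^p+\norm{u-v}^p}{2}\leq\norm{u}^p+K^p\norm{v}^p,
 \quad\text{respectively}\quad
 \frac{\norm{u+v}^q+\norm{u-v}^q}{2}\geq\norm{u}^q+K^{-q}\norm{v}^q.
\]
Such spaces are reflexive.
If $1/p+1/q=1$, then $\Xcal$ is $p$-smooth with constant $K$ if and only if $\Xcal^*$ is $q$-convex with constant $K$.
The spaces $L_r$ and the Schatten classes $\mathcal{T}_r$ are $2$-convex for $1<r\leq2$, and $2$-smooth for $2\leq r<\infty$.
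See \cite{BCL} for these facts.

A \textbf{\emph{flow}} on $\Xcal$ is a family $(W_{s,t})_{0\leq s\leq t\leq1}$ of strongly measurable random linear operators such that
\begin{itemize}
 \item $\norm{W_{s,t}}\leq1$, $W_{s,s}=I$, and $W_{s,u}=W_{t,u}W_{s,t}$ a.s.\ for $s\leq t\leq u$;
 \item the operators on non-overlapping segments are independent, and the law of $W_{s,t}$ depends only on $t-s$;
 \item $W_{0,h}x\to x$ in probability as $h\to0$, for each $x\in\Xcal$.
\end{itemize}
The case $\norm{W_{s,t}}\leq e^{\gamma(t-s)}$ reduces to this one by a scalar factor.
Denote by $\Fcal_{s,t}$ the $\sigma$-algebra generated by the null sets and by $W_{u,v}$ for $s\leq u\leq v\leq t$.

A \emph{step} is a number from $\{1,\frac12,\frac14,\ldots\}$.
For a step $h$ put $\T_h:=\{0,h,\ldots,1-h\}$ and
\[
 \Lambda_hf:=\sum_{a\in\T_h}\bigl(\Expect[f\mid\Fcal_{a,a+h}]-\Expect f\bigr),\qquad f\in L_2(\Fcal_{0,1}).
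\]
These are orthogonal projections.
As $h\to0$, they decrease to an orthogonal projection $\Lambda$, whose range is called the \textbf{\emph{first chaos}}.
Thus $f$ is in the first chaos if it is centred and equals $\sum_{a\in\T_h}\Expect[f\mid\Fcal_{a,a+h}]$ for every step $h$.
A flow is \textbf{\emph{classical}} if its first chaos generates $\Fcal_{0,1}$.
Equivalently, the $\sigma$-algebras $\Fcal_{s,t}$ are generated by the increments of L\'evy processes \cite[\S6]{Ts04}.
A flow is \textbf{\emph{black}} if $\Fcal_{0,1}$ is non-trivial and $\Lambda=0$.

\begin{theorem}[Classical flows; proved in \S\ref{s:classical}]\label{t:classical}
 Let $\Xcal$ be a separable Banach space which is $2$-smooth or $2$-convex.
 Then every flow on $\Xcal$ is classical.
\end{theorem}

The operators need not be invertible, the paths may have jumps, and nothing is assumed about generators.
The new content is the non-Hilbert case.

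Let $e^{-L_1t},e^{-L_2t},\ldots$ be i.i.d.\ random contraction semigroups.
Denote
\[
 U^{(n)}_{s,t}:=e^{-L_{\lfloor nt\rfloor}/n}\ldots e^{-L_{\lfloor ns\rfloor+1}/n},
\]
where an empty product is $I$.
For $P\subset\{1,\ldots,n\}$ let $F_{n,P}:=T_n\ldots T_1$, where $T_i=e^{-L_i/n}-\Expect e^{-L_i/n}$ for $i\in P$, and $T_i=\Expect e^{-L_i/n}$ otherwise.
Then $U^{(n)}_{0,1}=\sum_PF_{n,P}$.
Up to the order of the factors, this is the expansion used to prove the LLN in \cite{DS26}.

\begin{theorem}[A black limit; proved in \S\ref{s:black}]\label{t:black}
 For every $M>1$ there is a norm $\norm{\cdot}$ on $\ell_2$, which is $p$-smooth for every $p\in(1,2)$ and satisfies $\norm{x}_{\ell_2}\leq\norm{x}\leq M\norm{x}_{\ell_2}$, with the following property.
 On $\Xcal=(\ell_2,\norm{\cdot})$ there are strongly continuous contraction semigroups $e^{-L_+t},e^{-L_-t}$ and a black flow $W$ with strongly continuous paths such that, if $L_1,L_2,\ldots$ are chosen from $\{L_+,L_-\}$ by independent fair coins, then along some sequence $n=n_k\to\infty$:
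 \begin{enumerate}
 \item[(a)] $U^{(n)}$ converges in law to $W$; more precisely, there are couplings such that for every $x\in\Xcal$
 \[
  \Expect\sup_{0\leq s\leq t\leq1}\norm{(U^{(n)}_{s,t}-W_{s,t})x}\to0;
 \]
 \item[(b)] for every fixed $r\geq1$ and all $x\in\Xcal$, $y\in\Xcal^*$ we have $\sum_{|P|=r}\pair{F_{n,P}x}{y}\to0$ in mean square, although for some $x,y$ the variance of $\pair{U^{(n)}_{0,1}x}{y}$ has a positive limit.
 \end{enumerate}
\end{theorem}

Part~(b) is noise sensitivity in the sense of \cite{BKS}: the LLN fails, but no fixed order of the expansion detects this.
In the Hilbert norm all the compositions and all $W_{s,t}$ are bounded by $M$.
So even for a Hilbert space the bound $1$ in the definition of a flow cannot be replaced in Theorem~\ref{t:classical} by any $M>1$.

\begin{corollary}
 Let $1<p\leq2$.
 All flows on all separable $p$-smooth Banach spaces are classical if and only if $p=2$.
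\end{corollary}

\section{Proof of Theorem~\ref{t:classical}}\label{s:classical}

A unit functional $j\in\Xcal^*$ is \emph{strongly exposed} if there is a unit vector $z_0$ such that $\pair{z_0}{j}=1$, and the conditions $\norm{y_n}\leq1$, $\pair{z_0}{y_n}\to1$ imply $\norm{y_n-j}\to0$.
We use the following result of Lindenstrauss \cite{Lindenstrauss}.

\begin{theorem}\label{t:exposed}
 If $\Xcal$ is separable and reflexive, then the unit ball of $\Xcal^*$ is the closed convex hull of the strongly exposed functionals.
\end{theorem}

\begin{lemma}\label{l:cont}
 Let $W$ be a flow on a reflexive space $\Xcal$, and let $x\in\Xcal$.
 Then the laws of $W_{0,t}x$, $0\leq t\leq1$, are tight, and $W_{s,t}x$ is continuous in $(s,t)$ in mean square.
 Moreover, $(W^*_{1-t,1-s})$ is a flow on $\Xcal^*$.
\end{lemma}

\begin{proof}
 We have $\norm{W_{s,t}x-W_{s+h,t}x}\leq\norm{W_{s,s+h}x-x}$.
 This gives uniform continuity in $s$.
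 By stationarity the law of $W_{0,t}x$ is continuous in $t$, which gives tightness.
 Since $\Expect\norm{W_{0,h}v-v}^2\to0$ uniformly for $v$ in a compact set, tightness and independence give uniform continuity in $t$.

 If $j$ is strongly exposed by $z_0$, then $\pair{z_0}{W_{0,h}^*j}\to1$, so $W^*_{0,h}j\to j$ in probability.
 By Theorem~\ref{t:exposed} the same holds for all functionals.
 The adjoints are strongly measurable by the Pettis theorem, and the other properties of a flow are immediate.
\end{proof}

The adjoint flow has the same first chaos as $W$.
So it suffices to consider a $2$-convex space $\Xcal$, and we fix a flow $W$ on it.
There is $c>0$ such that, for any bounded random vector $U$ and its conditional expectation $\bar U$ with respect to any $\sigma$-algebra,
\begin{equation}\label{eq:convex}
 c\Expect\norm{U-\bar U}^2\leq\Expect\norm{U}^2-\Expect\norm{\bar U}^2.
\end{equation}
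To see this, apply $2$-convexity to $(U+\bar U)/2$ and $(U-\bar U)/2$, and use $\Expect\norm{(U+\bar U)/2}^2\geq\Expect\norm{\bar U}^2$.

For dyadic $s\leq t$ let $\Ccal_{s,t}$ be generated by the null sets and the $\Fcal_{s,t}$-measurable elements of the first chaos.
Put $\Ccal:=\Ccal_{0,1}$.
The elements of the first chaos are additive over partitions, so $\Ccal_{s,u}=\Ccal_{s,t}\vee\Ccal_{t,u}$.
As is done for flows of kernels in \cite{LJR}, we filter the flow through its classical part.
Define, pointwise on $\Xcal$,
\[
 P_t:=\Expect W_{0,t},\qquad
 V_{s,t}:=\Expect[W_{s,t}\mid\Ccal]=\Expect[W_{s,t}\mid\Ccal_{s,t}],\qquad
 D_{s,t}:=W_{s,t}-V_{s,t}.
\]
Then $P_t$ extends to a strongly continuous contraction semigroup.
The $V_{s,t}$ are random contractions with $V_{s,u}=V_{t,u}V_{s,t}$, and the pairs $(W_{a,a+h},V_{a,a+h})$, $a\in\T_h$, are i.i.d.
We have to show that $D=0$.

Below $h,\tau,\sigma$ are steps.
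For $h\leq\tau$, $x\in\Xcal$ and $y\in\Xcal^*$ denote
\[
 e_k(x):=D_{kh,(k+1)h}V_{0,kh}x,\quad
 R_{\tau,h}(x):=\sum_{0\leq k<\tau/h}\Expect\norm{e_k(x)}^2,\quad
 Q_{\tau,h}(x,y):=\sum_{0\leq k<\tau/h}\Expect\pair{e_k(x)}{y}^2.
\]
The square roots of $R_{\tau,h}$ and $Q_{\tau,h}$ are seminorms in each argument.
When these functions are applied to a random vector, they are evaluated at its value.
Put $\omega_y(\tau):=\sup_{t\leq\tau}\Expect\norm{W_{0,t}^*y-y}^2$.
By Lemma~\ref{l:cont}, $\omega_y(\tau)\to0$ as $\tau\to0$.

\begin{lemma}\label{l:energy}
 We have
 \begin{gather}
  cR_{\tau,h}(x)\leq\norm{x}^2-\norm{P_\tau x}^2,\label{eq:energy}\\
  \Expect\pair{D_{0,\tau}x}{y}^2=\sum_{k<\tau/h}\Expect\pair{e_k(x)}{W^*_{(k+1)h,\tau}y}^2,\label{eq:orth}\\
  Q_{\tau,h}(x,y)\leq2\Expect\pair{D_{0,\tau}x}{y}^2+2\omega_y(\tau)R_{\tau,h}(x).\label{eq:Q}
 \end{gather}
\end{lemma}

\begin{proof}
 Apply~\eqref{eq:convex} to $U=W_{kh,(k+1)h}V_{0,kh}x$ and $\Ccal$.
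 We get
 \[
  c\Expect\norm{e_k(x)}^2\leq\Expect\norm{V_{0,kh}x}^2-\Expect\norm{V_{0,(k+1)h}x}^2.
 \]
 Summation and Jensen's inequality give~\eqref{eq:energy}.

 Next, $D_{0,\tau}x=\sum_kW_{(k+1)h,\tau}e_k(x)$.
 The $k$-th term has zero conditional expectation given $\Ccal\vee\Fcal_{(k+1)h,1}$, and the later terms are measurable with respect to this $\sigma$-algebra.
 This gives~\eqref{eq:orth}.
 Since $W_{(k+1)h,\tau}$ is independent of $e_k(x)$, inequality~\eqref{eq:Q} follows.
\end{proof}

Given $x$, write $u_a:=V_{0,a}x$.
Given also a step $\sigma$, let $a'$ be the largest multiple of $\sigma$ not exceeding $a$, and put
\[
 \bar u_a:=\Expect[u_a\mid\Fcal_{0,a'}]=P_{a-a'}u_{a'},\qquad
 \theta(\sigma):=\sup_a\Expect\norm{u_a-\bar u_a}^2.
\]
By Jensen's inequality $\Expect\norm{u_a-\bar u_a}^2\leq4\Expect\norm{W_{0,a}x-W_{0,a'}x}^2$.
So $\theta(\sigma)\to0$ as $\sigma\to0$.
The next lemma is the only place where we use that $\Ccal$ contains the whole first chaos.

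\begin{lemma}\label{l:smooth}
 For fixed $x,y,\sigma$ we have
 $S_{\sigma,\tau}:=\sum_{a\in\T_\tau}\Expect\pair{D_{a,a+\tau}\bar u_a}{y}^2\to0$ as $\tau\to0$.
\end{lemma}

\begin{proof}
 Fix $v\in\Xcal$ and a step $\rho$, and put $f:=\pair{W_{0,\rho}v}{y}$.
 For $\tau\leq\rho$
 \[
  \Lambda_\tau f-\Expect[\Lambda_\tau f\mid\Ccal]=\sum_{a\in\T_\tau,\ a<\rho}\pair{D_{a,a+\tau}P_av}{P^*_{\rho-a-\tau}y}.
 \]
 The left side tends to $0$ in $L_2$, because $\Lambda f$ is $\Ccal$-measurable.
 The terms on the right are independent and centred.
 Also $\norm{P_t^*y-y}^2\leq\omega_y(\rho)$ for $t\leq\rho$.
 Hence, by~\eqref{eq:energy} with $h=\tau$,
 \[
  \limsup_{\tau\to0}\sum_{a\in\T_\tau,\ a<\rho}\Expect\pair{D_{0,\tau}P_av}{y}^2
  \leq\frac{2\omega_y(\rho)}{c}\bigl(\norm{v}^2-\norm{P_\rho v}^2\bigr).
 \]
 Apply this to the vectors $P_bv$, $b\in\T_\rho$, sum over $b$, and let $\rho\to0$.
 We obtain $\sum_{a\in\T_\tau}\Expect\pair{D_{0,\tau}P_av}{y}^2\to0$.
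 By~\eqref{eq:energy} this sum is at most $\norm{v}^2\norm{y}^2/c$.
 Now substitute $v=u_b$ for each $b\in\T_\sigma$, and use independence and dominated convergence.
\end{proof}

Let $j$ be strongly exposed and $\eps>0$.
There are $\lambda\in(0,1/10)$ and a unit vector $z$ in the domain of the generator of $P_t$ such that
\begin{equation}\label{eq:slice}
 \pair{z}{j}\geq1-\lambda,\qquad\text{and}\qquad
 \norm{y}\leq1,\ \pair{z}{y}\geq1-5\lambda\ \Longrightarrow\ \norm{y-j}\leq\eps.
\end{equation}
Indeed, choose $\lambda$ so that the implication holds for the exposing vector $z_0$ with $6\lambda$ in place of $5\lambda$, and take $z$ with $\norm{z-z_0}\leq\lambda$.
Note that $\norm{P_tz-z}=O(t)$.

\begin{lemma}\label{l:jumps}
 Let $j$ be strongly exposed, $\norm{x}\leq1$ and $\delta>0$.
 Then
 \[
  \lim_{h\to0}\sum_{k<1/h}\Pr\{|\pair{e_k(x)}{j}|>\delta\}=0.
 \]
\end{lemma}

\begin{proof}
 Put $Y:=\norm{W_{0,h}^*j-j}\leq2$.
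 For any $\eps>0$ take $z,\lambda$ from~\eqref{eq:slice}.
 If $Y>\eps$, then $\norm{W_{0,h}z-z}>4\lambda$.
 By~\eqref{eq:convex} we have $\Expect\norm{W_{0,h}z-z}^2=O(h)$.
 So $\Pr\{Y>\eps\}=O(h)$ for every $\eps>0$.
 Since
 \[
  \norm{D_{0,h}^*j}\leq Y+\Expect[Y\mid\Ccal]\leq Y+\delta/16+2\Pr\{Y>\delta/16\mid\Ccal\},
 \]
 Markov's inequality gives $\Pr\{\norm{D_{0,h}^*j}>\delta/4\}\leq C_\delta h$.

 For $a=kh$ write
 $\pair{e_k(x)}{j}=\pair{D_{a,a+h}\bar u_a}{j}+\pair{u_a-\bar u_a}{D^*_{a,a+h}j}$.
 The two entries of the last pairing are independent and have norms at most $2$.
 If this pairing exceeds $\delta/2$ in absolute value, then both norms exceed $\delta/4$.
 Therefore the sum in the lemma is at most $4\delta^{-2}S_{\sigma,h}+16\delta^{-2}C_\delta\theta(\sigma)$, where $S$ is taken with $y=j$.
 Let $h\to0$, and then $\sigma\to0$.
\end{proof}

The following estimate is the main step.
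The idea is to add a small multiple of $x$ to the regular vector $z$, as in the proof that densely defined dissipative operators are closable \cite{LP}.

\begin{lemma}\label{l:main}
 Let $j$ be strongly exposed and $\eps>0$.
 There is $C_\eps$ such that for all $x\in\Xcal$ and all steps $\tau$
 \[
  \limsup_{h\to0}\bigl(Q_{\tau,h}(x,j)-2\eps^2R_{\tau,h}(x)\bigr)\leq C_\eps\tau\norm{x}^2.
 \]
\end{lemma}

\begin{proof}
 We may assume that $\norm{x}=1$.
 Take $z,\lambda$ from~\eqref{eq:slice}.
 The constants in $O(\tau)$ below do not depend on $x$ or $h$.
 Put $w_k:=V_{0,kh}z$, and let $\kappa$ be the first $k\leq\tau/h$ with $\norm{w_k-z}>\lambda$, or $\infty$ if there is none.
 We claim that
 \begin{equation}\label{eq:exit}
  \Pr\{\kappa<\infty\}=O(\tau).
 \end{equation}
 Let $j_z$ be a unit functional with $\pair{z}{j_z}=1$.
 By $2$-convexity there is $\alpha>0$ such that $\norm{w}\leq1$ and $\norm{w-z}>\lambda$ imply $\pair{w}{j_z}\leq1-2\alpha$.
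 It suffices to consider $\tau$ so small that $\norm{P_t^*j_z-j_z}\leq\alpha$ for $t\leq\tau$.
 The sequence $N_k:=1-\pair{P_{\tau-kh}w_k}{j_z}$ is a non-negative martingale, $N_0=O(\tau)$, and $N_\kappa\geq\alpha$ if $\kappa<\infty$.
 Doob's inequality gives~\eqref{eq:exit}.

 Put $\zeta_k:=\pair{e_k(x)}{j}$, so that $|\zeta_k|\leq2$.
 By independence and~\eqref{eq:energy}, for each $l$ the conditional expectation of $\sum_{l\leq k<\tau/h}\zeta_k^2$ given $\Fcal_{0,lh}$ is at most $1/c$.
 Hence
 \begin{equation}\label{eq:after}
  \sum_{k<\tau/h}\Expect\zeta_k^2\mathbf{1}_{\{k+1\geq\kappa\}}\leq(4+1/c)\Pr\{\kappa<\infty\}=O(\tau).
 \end{equation}

 Now put $g_k:=V_{0,kh}(z+\lambda x)$.
 From a countable norming set choose $\Ccal$-measurable unit functionals $y_k$ with $\pair{g_{k+1}}{y_k}\geq\norm{g_{k+1}}-\lambda h$.
 Since $W_{kh,(k+1)h}$ is a contraction almost surely,
 \[
  \xi_k:=\pair{e_k(z+\lambda x)}{y_k}=\pair{W_{kh,(k+1)h}g_k-g_{k+1}}{y_k}\leq\norm{g_k}-\norm{g_{k+1}}+\lambda h.
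 \]
 The right side is non-negative, and $\Expect\xi_k=0$.
 Therefore
 \[
  \sum_k\Expect|\xi_k|=2\sum_k\Expect\xi_k^+\leq2(1+2\lambda)\leq3.
 \]
 Also $|\xi_k|\leq3$.
 So for each $\delta>0$ we have $\sum_k\Expect|\zeta_k\xi_k|\leq3\delta+6\sum_k\Pr\{|\zeta_k|>\delta\}$, and Lemma~\ref{l:jumps} gives
 \begin{equation}\label{eq:cross}
  \lim_{h\to0}\sum_k\Expect|\zeta_k\xi_k|=0.
 \end{equation}

 If $k+1<\kappa$, then $\norm{g_{k+1}-z}\leq2\lambda$.
 Hence $\pair{z}{y_k}\geq1-5\lambda$, and so $\norm{y_k-j}\leq\eps$.
 In this case the identity $\lambda\zeta_k=\xi_k-\pair{e_k(z)}{y_k}+\lambda\pair{e_k(x)}{j-y_k}$ gives
 \[
  |\zeta_k|\leq\lambda^{-1}|\xi_k|+\rho_k,\qquad\text{where}\quad\rho_k:=\lambda^{-1}\norm{e_k(z)}+\eps\norm{e_k(x)}.
 \]
 Multiplying by $2|\zeta_k|$, we get $\zeta_k^2\leq2\lambda^{-1}|\zeta_k\xi_k|+\rho_k^2$.
 Thus
 \[
  \sum_{k<\tau/h}\Expect\zeta_k^2\mathbf{1}_{\{k+1<\kappa\}}
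  \leq2\lambda^{-1}\sum_k\Expect|\zeta_k\xi_k|+2\lambda^{-2}R_{\tau,h}(z)+2\eps^2R_{\tau,h}(x).
 \]
 Here $R_{\tau,h}(z)=O(\tau)$ by~\eqref{eq:energy}.
 Together with~\eqref{eq:after} and~\eqref{eq:cross}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:classical}]
 Let $\norm{x}\leq1$, and let $j$ be strongly exposed.
 By independence and stationarity,
 \[
  Q_{1,h}(x,j)=\sum_{a\in\T_\tau}\Expect Q_{\tau,h}(u_a,j),\qquad
  \sum_{a\in\T_\tau}\Expect R_{\tau,h}(u_a)=R_{1,h}(x)\leq1/c.
 \]
 The function $R_{\tau,h}$ is convex, and $\bar u_a$ is a conditional expectation of $u_a$.
 Hence
 \[
  \sum_{a\in\T_\tau}\Expect R_{\tau,h}(\bar u_a)\leq1/c,\qquad
  \sum_{a\in\T_\tau}\Expect R_{\tau,h}(u_a-\bar u_a)\leq4/c.
 \]
 We have $Q_{\tau,h}(u_a,j)\leq2Q_{\tau,h}(\bar u_a,j)+2Q_{\tau,h}(u_a-\bar u_a,j)$.
 Apply~\eqref{eq:Q} to the first term and Lemma~\ref{l:main} to the second.
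 All the terms are bounded uniformly in $h$, so the reverse Fatou lemma gives
 \[
  \limsup_{h\to0}Q_{1,h}(x,j)\leq4S_{\sigma,\tau}+\frac{4\omega_j(\tau)}{c}+2C_\eps\theta(\sigma)+\frac{16\eps^2}{c}.
 \]
 Let $\tau\to0$, then $\sigma\to0$, and then $\eps\to0$.
 We get $Q_{1,h}(x,j)\to0$.
 Since $Q_{1,h}(x,y)\leq\norm{y}^2/c$, Theorem~\ref{t:exposed} gives $Q_{1,h}(x,y)\to0$ for every $y\in\Xcal^*$.

 Fix $y$ and $\delta>0$.
 By Lemma~\ref{l:cont} for the adjoint flow, there is a finite set $N\subset\Xcal^*$ with $\Expect\operatorname{dist}(W^*_{0,t}y,N)^2\leq\delta$ for all $t$.
 By~\eqref{eq:orth} and independence, for every step $\tau$
 \[
  \Expect\pair{D_{0,\tau}x}{y}^2\leq2\sum_{y'\in N}Q_{1,h}(x,y')+2\delta/c.
 \]
 Letting $h\to0$ and $\delta\to0$, we obtain $D_{0,\tau}=0$ a.s.
 So $W_{s,t}$ is $\Ccal$-measurable for all dyadic $s,t$, and by Lemma~\ref{l:cont} for all $s,t$.
\end{proof}

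\section{Proof of Theorem~\ref{t:black}}\label{s:black}

We construct finite-dimensional flows driven by a Brownian motion.
Each flow imitates the previous one, but replaces its Brownian motion by an even function of a new Brownian motion.
The idea of obtaining a black noise by repeated nonlinear averaging is due to Tsirelson and Vershik \cite{TV}.
Our task is to carry it out with linear contractions, losing almost nothing in the geometry at each stage.
We work with convexity, and pass to the dual spaces at the end.

A \textbf{\emph{model}} $(E,A_+,A_-,B)$ consists of a finite-dimensional normed space $E$, generators $A_\pm$ of contraction semigroups on $E$, and a generator $B$ of a group of isometries of $E$.
For $\xi\in[-1,1]$ put $A_\xi:=\frac{1+\xi}{2}A_++\frac{1-\xi}{2}A_-$.
For a measurable $\xi\colon[0,1]\to[-1,1]$ and a Lipschitz $\eta\colon[0,1]\to\R$ define $\Phi_{s,t}=\Phi_{s,t}(\xi,\eta)$ by
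\[
 \partial_t\Phi_{s,t}=\Phi_{s,t}\bigl(A_{\xi(t)}+\dot\eta_tB\bigr),\qquad\Phi_{s,s}=I.
\]
The operator in parentheses is dissipative.
So the $\Phi_{s,t}$ are contractions, and $\Phi_{s,u}=\Phi_{s,t}\Phi_{t,u}$.

The product $\Phi_{s,t}e^{-(\eta_t-\eta_s)B}$ solves a linear equation with the bounded coefficient
$e^{(\eta_t-\eta_s)B}A_{\xi(t)}e^{-(\eta_t-\eta_s)B}$.
As in \cite{Sussmann}, this defines $\Phi(\xi,\eta)$ for all continuous $\eta$.
If $\eta^n\to\eta$ and $\int_0^\cdot\xi^n\to\int_0^\cdot\xi$ uniformly, then the integrals of these coefficients converge uniformly.
Integration by parts and Gr\"onwall's inequality then give
\begin{equation}\label{eq:contin}
 \Phi_{s,t}(\xi^n,\eta^n)\to\Phi_{s,t}(\xi,\eta)\quad\text{uniformly in $s,t$.}
\end{equation}
If $\beta$ is a Brownian motion, then $\Phi_{s,t}(0,\beta)^*$ is a flow on $E^*$.

Let $\D:=\{z\in\mathbb{C}^2:|z_1|,|z_2|\leq1\}$, regarded as a subset of $\R^4$.
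Put
\[
 \mathbf{e}:=(1,1),\qquad\Theta z:=(iz_1,2iz_2),\qquad\ell(z):=\varkappa\Re(z_1-2z_2),
\]
where the absolute constant $\varkappa>0$ is fixed in the next lemma.
For $\lambda>0$ and a continuous path $\beta$ define
\begin{equation}\label{eq:z}
 z_r(t):=\lambda^2\int_0^te^{-\lambda^2(t-u)+ir\lambda(\beta_t-\beta_u)}\,du\quad(r=1,2),\qquad
 \eta^\lambda_t(\beta):=\lambda\int_0^t\ell(z(u))\,du.
\end{equation}
Then $z(t)\in\D$, and for Lipschitz $\beta$ we have $\dot z=\lambda^2(\mathbf{e}-z)+\lambda\dot\beta\Theta z$.
Replacing $\beta$ by $-\beta$ conjugates $z$.
So the map $\eta^\lambda$ is \emph{even}: $\eta^\lambda(-\beta)=\eta^\lambda(\beta)$.

\begin{lemma}\label{l:clt}
 There is $\varkappa>0$ such that, for a standard Brownian motion $\beta$, the path $\eta^\lambda(\beta)$ converges in law in $C[0,1]$ to a standard Brownian motion as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
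 Let $z$ be given by~\eqref{eq:z} with $\lambda=1$ on $[0,\infty)$, and put $g:=z_1-2z_2$.
 By Brownian scaling, $\eta^\lambda$ has the law of $t\mapsto\varkappa\lambda^{-1}\int_0^{\lambda^2t}\Re g\,du$.
 By It\^o's formula $dz_r=(1-(1+r^2/2)z_r)\,dt+irz_r\,d\beta$.
 Hence
 \[
  \frac32\int_0^T\Re g\,du=-\Re(z_1-z_2)(T)-\int_0^T\Im g\,d\beta.
 \]
 The first term on the right is bounded.

 Replace the lower limit in the definition of $z_r$ by $-\infty$, using a two-sided Brownian motion.
 This changes $z_r(t)$ by at most $e^{-t}$, and gives a stationary ergodic process $\tilde z$, with corresponding $\tilde g$.
 So $T^{-1}\int_0^T(\Im g)^2du\to v:=\Expect(\Im\tilde g)^2$ a.s.
 If $v=0$, then the martingale part $\int\Re(\tilde z_1-4\tilde z_2)\,d\beta$ of $\Im\tilde g$ vanishes.
 This is impossible, since $\Expect\tilde z_1=2/3$ and $\Expect\tilde z_2=1/3$.
 Now the martingale Central Limit Theorem \cite[Theorem~7.1.4]{EK} gives the lemma with $\varkappa=\frac32v^{-1/2}$.
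\end{proof}

For $r\geq2$ denote by $c_r(E)$ the largest $c\geq0$ such that for all $u,v\in E$
\begin{equation}\label{eq:cr}
 \bigl(\norm{u}^r+c^r\norm{v}^r\bigr)^{1/r}\leq\Bigl(\frac{\norm{u+v}^2+\norm{u-v}^2}{2}\Bigr)^{1/2}.
\end{equation}
Clearly $c_r(E)\geq c_2(E)$.
If $c_r(E)>0$, then $E$ is $r$-convex with constant $1/c_r(E)$.
If a family of seminorms satisfies~\eqref{eq:cr}, then so does any weighted $L_q$-sum of them with $2\leq q\leq r$.
This follows by applying Minkowski's inequality to each side.
We say that a Euclidean norm $|\cdot|$ on $E$ is \emph{$d$-close} if $d^{-1}|v|\leq\norm{v}\leq d|v|$ for all $v$.

Let $E'$ be the space of polynomials $F\colon\R^4\to E$ of degree at most $2$.
Define $\Pi\colon E'\to E$ by $\Pi F:=F(0)$.

\begin{lemma}\label{l:step}
 Let $(E,A_+,A_-,B)$ be a model with $c_2(E)>0$ and with a $d$-close Euclidean norm.
 Let $2<q\leq3$ and $0<\eps<1$.
 Then for every sufficiently large $\lambda$ there are a norm on $E'$ and a model $(E',G_+,G_-,B')$ such that:
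 \begin{enumerate}
 \item[(i)] $c_2(E')>0$, and $c_r(E')\geq(1-\eps)c_r(E)$ for all $r\geq q$;
 \item[(ii)] $E'$ has a $d/(1-\eps)$-close Euclidean norm, and $\Pi^*$ is an isometric embedding both for the duals of the given norms and for the duals of the Euclidean norms;
 \item[(iii)] the evolution $\Psi$ of the new model satisfies, for all $\xi$, all continuous $\beta$ and all $s\leq t$,
 \[
  \norm{\Pi\Psi_{s,t}(\xi,\beta)-\Phi_{s,t}(\xi,\eta^\lambda(\beta))\Pi}\leq\eps.
 \]
 \end{enumerate}
\end{lemma}

\begin{proof}
 We first choose a large $K$, and then a large $\lambda\geq K$.
 The letter $C$ denotes constants depending only on $\norm{B}$.

 \emph{The norm.}
 Write $F=F_0+F_1+F_2$, where $F_i$ is homogeneous of degree $i$.
 Equip $\D$ with the normalized Lebesgue measure.
 Define
 \begin{gather*}
  m:=\max_{z\in\D}\norm{F(z)},\qquad a:=K\norm{F_1}_{L_2(\D;E)},\qquad b:=\lambda\norm{F_2}_{L_2(\D;E)},\qquad\mu:=\sqrt{a^2+b^2},\\
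  \nu:=\bigl((m/K)^q+\mu^q\bigr)^{1/q},\qquad
  \norm{F}^2:=(1-K^{-2})m^2+\nu^2+\mu^2/\lambda.
 \end{gather*}
 Then $m,\mu,\nu\leq\norm{F}$, and a constant $F$ has the norm $\norm{F_0}$.
 So $\Pi$ is a contraction with an isometric right inverse, and $\Pi^*$ is isometric.
 For polynomials of degree at most $2$, the maximum norm, the $L_2$-norm and the norm of the coefficients are equivalent with absolute constants.
 In particular,
 \begin{equation}\label{eq:osc}
  \norm{F(z)-F(w)}\leq C\norm{F}/K\qquad(z,w\in\D).
 \end{equation}

 Define $\norm{F}_z$ in the same way as $\norm{F}$, with $\norm{F(z)}$ in place of $m$.
 The expression for $\norm{F}$ is increasing and $1$-Lipschitz in $m$.
 Hence
 \begin{equation}\label{eq:max}
  \norm{F}=\max_{z\in\D}\norm{F}_z,\qquad\min_{z\in\D}\norm{F}_z\geq(1-C/K)\norm{F}.
 \end{equation}
 Each $\norm{\cdot}_z$ is built from the norm of $E$ by $L_2$-sums and an $L_q$-sum.
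 So for $r\geq q$ it satisfies~\eqref{eq:cr} with $c=c_r(E)$.
 Given $u,v\in E'$, apply this at a point $z$ with $\norm{u}_z=\norm{u}$.
 By~\eqref{eq:max} we get $c_r(E')\geq(1-C/K)c_r(E)$.
 For $r=2$, note that $\norm{F}_z^2$ is the sum of a convex function and of $(1-K^{-2})\norm{F(z)}^2+\mu^2/\lambda$.
 The latter is the square of a norm which satisfies~\eqref{eq:cr} with $c=c_2(E)$, and which is equivalent to $\norm{F}$ uniformly in $z$.
 The same argument gives $c_2(E')>0$.
 This proves~(i).

 Put $|F|^2:=|F_0|^2+K^2\int_\D|F_1|^2+\lambda^2\int_\D|F_2|^2$.
 For this norm $\Pi$ is the orthogonal projection onto the constants.
 The ratio of $\norm{F}_0^2$ to $\norm{F_0}^2+\mu^2$ lies between $1-K^{-2}$ and $1+1/\lambda$.
 Together with~\eqref{eq:max}, this proves~(ii).

 \emph{The generators.}
 Define
 \[
  B'F:=\lambda\nabla F\cdot\Theta z,\qquad
  H_\xi F:=A_\xi F+\lambda^2\nabla F\cdot(\mathbf{e}-z)+\lambda\ell(z)B(F_0+F_1).
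 \]
 Both operators preserve $E'$.
 The group $e^{tB'}$ rotates the argument, so it preserves $m$, $a$ and $b$.
 Consider a solution of $\dot F=(H_{\xi(t)}+\rho(t)B')F$, where $\rho$ is bounded and measurable.
 We claim that almost everywhere
 \begin{equation}\label{eq:three}
  \dot m\leq Cb,\qquad\dot a\leq-\lambda^2a+CK\lambda(b+m),\qquad\dot b\leq-2\lambda^2b+C\lambda^2a/K.
 \end{equation}
 The one-sided derivative of a seminorm is subadditive in the direction, so $B'$ may be ignored.
 Uniformly on $\D$, as $h\downarrow0$,
 \[
  \bigl(F+h(H_\xi F+\lambda\ell BF_2)\bigr)(z)=e^{h(A_\xi+\lambda\ell(z)B)}F\bigl(z+h\lambda^2(\mathbf{e}-z)\bigr)+O(h^2).
 \]
 The exponential is a contraction, and $\D$ is convex and contains $\mathbf{e}$.
 Hence $\dot m\leq\lambda\max_\D\norm{\ell BF_2}\leq Cb$.
 The other two inequalities follow from the dissipativity of $A_\xi$ and from
 \[
  (H_\xi F)_1=(A_\xi-\lambda^2)F_1+\lambda^2\nabla F_2\cdot\mathbf{e}+\lambda\ell BF_0,\qquad
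  (H_\xi F)_2=(A_\xi-2\lambda^2)F_2+\lambda\ell BF_1.
 \]
 For $K\geq4C$ and $\lambda\geq4CK$, inequalities~\eqref{eq:three} imply
 \begin{equation}\label{eq:mu}
  \dot m\leq C\mu,\qquad\dot\mu\leq-\tfrac12\lambda^2\mu+CK\lambda m.
 \end{equation}
 Since $\nu\geq m/K$, it follows that
 \[
  \frac12\frac{d}{dt}\norm{F}^2\leq Cm\mu+\bigl(\nu^{2-q}\mu^{q-1}+\mu/\lambda\bigr)\bigl(CK\lambda m-\tfrac12\lambda^2\mu\bigr).
 \]
 The right side is homogeneous of degree $2$ in $F$.
 If $\norm{F}=1$, then $m\leq1$ and $1/(2K)\leq\nu\leq1$.
 So the right side is at most $\gamma\norm{F}^2$, where
 \[
  \gamma:=\max_{\mu\geq0}\Bigl(C(1+K)\mu+C(2K)^{q-1}\lambda\mu^{q-1}-\tfrac12\lambda^2\mu^q\Bigr).
 \]
 For fixed $K$, Young's inequality gives $\gamma=O(\lambda^{-2/(q-1)}+\lambda^{2-q})$.
 Thus $\gamma\to0$ as $\lambda\to\infty$; \emph{this is where $q>2$ is needed}.
 The operators $G_\pm:=H_{\pm1}-\gamma$ generate contraction semigroups, so we have a model.

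 \emph{The comparison.}
 By continuity it suffices to prove~(iii) for Lipschitz $\beta$.
 Let $\norm{F}\leq1$, and put $F^u:=\Psi_{u,t}(\xi,\beta)F$.
 Then $\norm{F^u}\leq1$ and $-\partial_uF^u=(H_{\xi(u)}-\gamma+\dot\beta_uB')F^u$.
 So~\eqref{eq:mu} holds in the variable $t-u$.
 Integrating it, we get
 \[
  \int_s^t\mu(F^u)\,du\leq2\lambda^{-2}(1+CK\lambda).
 \]
 Let $z$ be given by~\eqref{eq:z}, and let $\Phi=\Phi(\xi,\eta^\lambda(\beta))$.
 The equations for $\Phi$, $F^u$ and $z$ give
 \[
  \frac{d}{du}\Bigl(\Phi_{s,u}F^u(z(u))\Bigr)=\Phi_{s,u}\bigl(\lambda\ell BF^u_2+\gamma F^u\bigr)(z(u)).
 \]
 The right side has the norm at most $C\mu(F^u)+\gamma$.
 Integrate from $s$ to $t$, and use~\eqref{eq:osc} at both ends:
 \[
  \norm{F^s(0)-\Phi_{s,t}F(0)}\leq C/K+CK/\lambda+\gamma.
 \]
 This is at most $\eps$ for large $K$ and then large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:black}]
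 \emph{The induction.}
 Start with the Euclidean plane $E_0$, with $A_\pm=0$, and with the generator $B$ of rotations.
 Fix a small $\eps_0>0$.
 Given the $k$-th model and $\eps_k$, apply Lemma~\ref{l:step} with $\eps=\eps_k$, $q=2+1/(k+1)$ and a large $\lambda$.
 For a large power of two $n=n_{k+1}\geq2^{k+1}$, define the next model by
 \[
  E_{k+1}:=E_k',\qquad A^{k+1}_\pm:=G_\pm\pm\sqrt n\,B',\qquad B^{k+1}:=B'.
 \]
 Its evolution is
 \begin{equation}\label{eq:shift}
  \Phi^{k+1}(\xi,\beta)=\Psi\Bigl(\xi,\beta+\sqrt n\int_0^\cdot\xi\Bigr).
 \end{equation}
 Put $\Xcal_k:=E_k^*$, and regard $\Xcal_k$ as a subspace of $\Xcal_{k+1}$ by means of $\Pi^*$.
 Write $\norm{T}_k$ for the norm of the restriction of an operator $T$ to $\Xcal_k$.
 Denote
 \[
  W^k_{s,t}(\beta):=\Phi^k_{s,t}(0,\beta)^*,\qquad S^k_\pm(t):=(e^{tA^k_\pm})^*,\qquad\eta_k:=\eta^\lambda.
 \]
 Note that $W^{k+1}$ does not depend on $n$.
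 By Lemma~\ref{l:step}(iii), for all $\beta,s,t$
 \begin{equation}\label{eq:imit}
  \norm{W^{k+1}_{s,t}(\beta)-W^k_{s,t}(\eta_k(\beta))}_k\leq\eps_k.
 \end{equation}

 From now on $\beta$ is a Brownian motion.
 For continuous two-parameter processes $U,U'$ of contractions of a finite-dimensional space, let $\operatorname{dist}(U,U')$ be the infimum of $\Expect\sup_{s,t}\norm{U_{s,t}-U'_{s,t}}$ over all couplings.
 This distance metrizes convergence in law.
 We make the following choices, in this order.

 \begin{enumerate}
 \item[(1)] By Lemma~\ref{l:clt} and~\eqref{eq:contin}, take $\lambda$ so large that $\operatorname{dist}\bigl(W^k(\eta_k(\beta)),W^k(\beta)\bigr)<\eps_k$.

 \item[(2)] For the paths $t\mapsto\pm\sqrt n\,t$, formula~\eqref{eq:z} gives $|z_r|\leq2\lambda/\sqrt n$.
 So their images under $\eta_k$ tend to $0$ as $n\to\infty$.
 By~\eqref{eq:shift}, Lemma~\ref{l:step}(iii) and~\eqref{eq:contin}, we may take $n$ so large that
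 \[
  \norm{S_\pm^{k+1}(t)-S_\pm^k(t)}_k\leq2\eps_k\qquad(0\leq t\leq1).
 \]

 \item[(3)] Let $\xi^{(n)}$ be equal to independent fair signs on the intervals $((i-1)/n,i/n]$.
 By Donsker's theorem $(\int_0^\cdot\xi^{(n)},\sqrt n\int_0^\cdot\xi^{(n)})$ converges in law to $(0,\beta)$.
 By~\eqref{eq:shift} and~\eqref{eq:contin}, we may increase $n$ so that
 $\operatorname{dist}\bigl(\Phi^{k+1}(\xi^{(n)},0)^*,W^{k+1}(\beta)\bigr)<\eps_k$.

 \item[(4)] Let $\Lambda^\beta_h$ be defined as $\Lambda_h$, using the increments of $\beta$.
 Take a step $h_k\leq2^{-k}$ such that
 \[
  \norm{\Lambda^\beta_{h_k}\varphi(W^{k+1}_{0,t}(\beta))}_{L_2}\leq2\eps_k
 \]
 for all steps $t\geq2^{-k}$ and all $1$-Lipschitz functions $\varphi$ on the operators $\Xcal_k\to\Xcal_{k+1}$.
 Here $\varphi$ is applied to the restriction to $\Xcal_k$.
 Such a step exists.
 Indeed, by~\eqref{eq:imit} this random variable differs by at most $\eps_k$ from $\varphi(W^k_{0,t}(\eta_k(\beta)))$.
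 The latter is even in $\beta$, so it is orthogonal to the first Wiener chaos.
 The projections $\Lambda_h^\beta$ decrease to the projection onto that chaos.
 The convergence is uniform in $\varphi$, because these even variables, once centred, form a relatively compact set in $L_2$ by the Arzel\`a--Ascoli theorem.

 \item[(5)] Put $\eps_{k+1}:=\eps_k\min(1/2,\,h_k,\,1/n_{k+1})$.
 Thus $\sum_{l\geq k}\eps_l\leq2\eps_k$.
 \end{enumerate}

 \emph{The space.}
 Let $\Xcal$ be the completion of $\bigcup_k\Xcal_k$.
 Fix $r>2$.
 All the numbers $c_r(E_k)$ are positive, and $c_r(E_{k+1})\geq(1-\eps_k)c_r(E_k)$ for large $k$.
 So the $E_k$ are $r$-convex with a common constant.
 By duality $\Xcal$ is $p$-smooth for $p=r/(r-1)$, that is, for every $p\in(1,2)$.
 By Lemma~\ref{l:step}(ii) the dual Euclidean norms define a Hilbert norm on $\Xcal$, which is $\prod_k(1-\eps_k)^{-1}$-close.
 For small $\eps_0$, a multiple of it satisfies the required inequalities with the given $M$.

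 \emph{The semigroups and the flow.}
 By choice~(2), the semigroups $S^k_\pm(t)$ converge on each $\Xcal_l$, uniformly for $t\leq1$.
 Their limits extend to strongly continuous contraction semigroups $e^{-L_\pm t}$ on $\Xcal$, and
 \begin{equation}\label{eq:semi}
  \norm{e^{-L_\pm t}-S^k_\pm(t)}_k\leq4\eps_k\qquad(0\leq t\leq1).
 \end{equation}
 Glue the couplings from choice~(1).
 We obtain Brownian motions $\beta^k$ on one probability space such that, by~\eqref{eq:imit}, the flows $W^k:=W^k(\beta^k)$ satisfy $\Expect\sup_{s,t}\norm{W^{k+1}_{s,t}-W^k_{s,t}}_k\leq2\eps_k$.
 So almost surely they converge on each $\Xcal_l$, uniformly in $s,t$.
 The limit extends to a strongly continuous family $W$ of contractions of $\Xcal$, and
 \begin{equation}\label{eq:flow}
  \Expect\sup_{s,t}\norm{W_{s,t}-W^k_{s,t}}_k\leq4\eps_k.
 \end{equation}
 The composition rule, independence and stationarity pass to the limit, so $W$ is a flow.
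 For a unit $x\in\Xcal_0$, the vector $W^0_{0,1}x$ is $x$ rotated by a standard Gaussian angle.
 So by~\eqref{eq:flow}, for small $\eps_0$, the vector $W_{0,1}x$ is not a.s.\ constant.

 \emph{The flow is black.}
 Fix a step $t$, an index $l$, and a $1$-Lipschitz function $\varphi$ on the operators $\Xcal_l\to\Xcal$.
 Let $k\geq l$ satisfy $2^{-k}\leq t$, and put $h:=h_k$.
 For $a\in\T_h$ with $a<t$ we have
 \[
  \Expect[\varphi(W_{0,t})\mid\Fcal_{a,a+h}]=g_a(W_{a,a+h}),\qquad\text{where}\quad g_a(T):=\Expect\varphi(W_{a+h,t}TW_{0,a}).
 \]
 Define $g_a'$ in the same way for $W^{k+1}$.
 Use independent copies of the pair $(W,W^{k+1})$ on the three segments, and replace the factors one at a time.
 Since $W^{k+1}$ preserves $\Xcal_{k+1}$, inequality~\eqref{eq:flow} gives
 \[
  \Expect|g_a(W_{a,a+h})-g_a'(W^{k+1}_{a,a+h})|\leq12\eps_{k+1}.
 \]
 This difference is at most $2$ in absolute value, so its mean square is at most $24\eps_{k+1}$.
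 Now $\norm{\Lambda_h\varphi(W_{0,t})}_{L_2}^2$ is the sum of the variances of $g_a(W_{a,a+h})$, and similarly for $W^{k+1}$.
 So by choices~(4) and~(5)
 \[
  \norm{\Lambda\varphi(W_{0,t})}_{L_2}\leq\norm{\Lambda_h\varphi(W_{0,t})}_{L_2}
  \leq2\eps_k+\sqrt{24\eps_{k+1}/h_k}\leq2\eps_k+\sqrt{24\eps_k}\xrightarrow[k\to\infty]{}0.
 \]
 Consider a product $f=\prod_{a\in\T_t}f_a$, where $f_a=\varphi_a(W_{a,a+t})$ and the $\varphi_a$ are functions of this kind.
 By independence and stationarity, $\Lambda f=\sum_a(\Lambda f_a)\prod_{b\neq a}\Expect f_b=0$.
 Such products span a dense subspace of $L_2(\Fcal_{0,1})$.
 Hence $\Lambda=0$.

 \emph{Proof of (a).}
 Let $n=n_{k+1}$.
 By~\eqref{eq:semi}, replacing every factor $e^{-L_\pm/n}$ of $U^{(n)}_{s,t}$ by $S^{k+1}_\pm(1/n)$ changes the product on $\Xcal_{k+1}$ by at most $4n\eps_{k+1}\leq4\eps_k$.
 The new product is $\Phi^{k+1}(\xi^{(n)},0)^*$ at the times $\lfloor ns\rfloor/n$ and $\lfloor nt\rfloor/n$.
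 By choice~(3) and~\eqref{eq:flow}, there is a coupling with
 \[
  \Expect\sup_{s,t}\norm{U^{(n)}_{s,t}-W_{\lfloor ns\rfloor/n,\lfloor nt\rfloor/n}}_{k+1}\leq7\eps_k.
 \]
 Since $W$ has strongly continuous paths and $\bigcup_k\Xcal_k$ is dense, (a) follows.

 \emph{Proof of (b).}
 The statement on the variance follows from~(a), because $W_{0,1}x$ is not constant for some $x$.
 For a step $h$ write $L_2(\Fcal_{0,1})=\bigotimes_{a\in\T_h}L_2(\Fcal_{a,a+h})$, and split each factor into the constants and the centred variables.
 Let $\Lambda_h^{(r)}$ be the projection onto the sum of those tensor products which have from $1$ to $r$ centred factors.
 Let $h'\leq h$.
 A non-empty set of at most $r$ segments of the $h'$-partition either lies in at most $r-1$ segments of the $h$-partition, or has exactly one member in some segment of the $h$-partition.
 Therefore
 \[
  \norm{\Lambda^{(r)}_{h'}f}^2\leq\norm{\Lambda_h^{(r-1)}f}^2+\sum_{a\in\T_h}\bigl\lVert\bigl(\Lambda_{h'}|_{L_2(\Fcal_{a,a+h})}\otimes I\bigr)f\bigr\rVert^2.
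 \]
 Since $\Lambda=0$, the last sum tends to $0$ as $h'\to0$.
 By induction on $r$, we get $\Lambda_h^{(r)}\to0$ strongly as $h\to0$.

 The variables $\pair{F_{n,P}x}{y}$ are orthogonal.
 Divide $\{1,\ldots,n\}$ into $1/h$ equal consecutive blocks.
 The mean square of $\sum_{|P|=r}\pair{F_{n,P}x}{y}$ is at most that of the sum over all $P$ which meet from $1$ to $r$ blocks.
 The latter sum is a fixed polynomial expression in the block products $U^{(n)}_{a,a+h}$ and their expectations.
 By~(a), its mean square tends to $\norm{\Lambda_h^{(r)}\pair{W_{0,1}x}{y}}_{L_2}^2$.
 It remains to let $h\to0$.
\end{proof}

\section{Discussion and conclusion}\label{s:concl}

The two proofs meet at the exponent $2$.
In time $h$ a noise moves a regular vector by about $\sqrt h$.
In a $2$-convex space this costs an amount of order $h$ of the squared norm, which leads to the bound~\eqref{eq:energy}.
In a $q$-convex space the cost may be as small as $h^{q/2}$.
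For $q>2$ this is negligible even after $1/h$ steps, which is the term $\lambda^{2-q}$ in the proof of Lemma~\ref{l:step}.
The threshold concerns the norm itself and not its isomorphism class, since the space in Theorem~\ref{t:black} is isomorphic to $\ell_2$.

Theorem~\ref{t:black} does not contradict the LLN of \cite{DS26}, where the generators are assumed to be bounded perturbations of one operator.
It gives convergence only along a subsequence.
We do not know whether a black flow can be the limit along all $n$ for a fixed law of generators on a uniformly smooth space.
Theorem~\ref{t:classical} describes the possible limit flows, and does not assert that a limit exists.

Our example uses dissipation at every stage.
We do not know whether a flow of surjective isometries on a uniformly smooth space has to be classical.
Finally, Theorem~\ref{t:classical} does not cover the trace class $\mathcal{T}_1$, on which general random quantum channels act.

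\begin{thebibliography}{99}

\bibitem{OSS19}
Yu.~N. Orlov, V.~Zh. Sakbaev, O.~G. Smolyanov.
Feynman formulas and the law of large numbers for random one-parameter semigroups.
\emph{Proc. Steklov Inst. Math.} 306 (2019), 196--211.

\bibitem{Skorokhod}
A.~V. Skorokhod.
Products of independent random operators.
\emph{Russ. Math. Surv.} 38:4 (1983), 291--318.

\bibitem{DS25}
S.~V. Dzhenzher, V.~Zh. Sakbaev.
The Strong Law of Large Numbers for random semigroups on uniformly smooth Banach spaces.
\emph{Adv. Oper. Theory} 11, article~4. DOI: 10.1007/s43036-025-00481-7.

\bibitem{DS26}
S.~V. Dzhenzher, V.~Zh. Sakbaev.
The Strong Law of Large Numbers for random semigroups with unbounded generators on uniformly smooth Banach spaces.
\emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} (2026). DOI: 10.1142/S0219025726500049.

\bibitem{Komagorov}
A.~E. Komagorov.
Strong law of large numbers for random semigroups in norm topology.
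arXiv:2610.41346.

\bibitem{Kurtz}
T.~G. Kurtz.
A random Trotter product formula.
\emph{Proc. Amer. Math. Soc.} 35 (1972), 147--154.

\bibitem{Hunt}
G.~A. Hunt.
Semi-groups of measures on Lie groups.
\emph{Trans. Amer. Math. Soc.} 81 (1956), 264--293.

\bibitem{Baxendale}
P. Baxendale.
Brownian motions in the diffeomorphism group I.
\emph{Compositio Math.} 53 (1984), 19--50.

\bibitem{Ts98}
B. Tsirelson.
Unitary Brownian motions are linearizable.
arXiv:math/9806112.

\bibitem{Ts04}
B. Tsirelson.
Nonclassical stochastic flows and continuous products.
\emph{Probab. Surveys} 1 (2004), 173--298.

\bibitem{TV}
B. Tsirelson, A. Vershik.
Examples of nonlinear continuous tensor products of measure spaces and non-Fock factorizations.
\emph{Rev. Math. Phys.} 10 (1998), 81--145.

\bibitem{LJR}
Y. Le Jan, O. Raimond.
Flows, coalescence and noise.
\emph{Ann. Probab.} 32 (2004), 1247--1315.

\bibitem{BCL}
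K. Ball, E.~A. Carlen, E.~H. Lieb.
Sharp uniform convexity and smoothness inequalities for trace norms.
\emph{Invent. Math.} 115 (1994), 463--482.

\bibitem{BKS}
I. Benjamini, G. Kalai, O. Schramm.
Noise sensitivity of Boolean functions and applications to percolation.
\emph{Publ. Math. IH\'ES} 90 (1999), 5--43.

\bibitem{Lindenstrauss}
J. Lindenstrauss.
On operators which attain their norm.
\emph{Israel J. Math.} 1 (1963), 139--148.

\bibitem{LP}
G. Lumer, R.~S. Phillips.
Dissipative operators in a Banach space.
\emph{Pacific J. Math.} 11 (1961), 679--698.

\bibitem{Sussmann}
H.~J. Sussmann.
On the gap between deterministic and stochastic ordinary differential equations.
\emph{Ann. Probab.} 6 (1978), 19--41.

\bibitem{EK}
S.~N. Ethier, T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence.}
Wiley, New York, 1986.

\end{thebibliography}

\end{document}
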